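# Nearly Sharp Bag Sizes for Distance Measure Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance measure machine classifies a probability distribution, seen through a bag of $N$ points, by a linear function of its dissimilarities to template bags. For Wasserstein dissimilarities we determine how large the bags must be, up to a power of an iterated logarithm. Let $1\le p\le2$ and $d>2p$, and suppose that $W_p^p$ is $(\epsilon,\gamma)$-good on $[0,1]^d$. Bags of size $O(\gamma^{-d/p})$ suffice at fixed confidence, whatever the weighting function. Our main result is the converse: there are $(0,\gamma)$-good problems on which every classifier needs $\gamma^{-d/p}(\log\log(1/\gamma))^{-C}$ points per bag.

The proof also raises the minimax lower bound for estimating $W_p^p$ from $(N\log N)^{-p/d}$ to $N^{-p/d}(\log\log N)^{-C}$. Thus no estimator of $W_1$ or $W_2^2$ improves on the plug-in rate by any power of $\log N$.

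## 1 Introduction

In many learning problems an example is a distribution, available only through a finite sample. Point clouds and bags of image descriptors are typical cases. Kernel methods handle such data through mean embeddings (Muandet et al., 2012; see Fiedler, 2026, for recent guarantees).

Rakotomamonjy et al. (2018) use dissimilarities to templates instead. Their main theorem carries the theory of good similarity functions of Balcan et al. (2008) over to empirical distributions. It requires a constant weighting function, and it does not say whether its condition on the bag size is necessary.

For Wasserstein dissimilarities, necessity is tied to an open problem in estimation. The plug-in estimator of $W_1$ has error $O(N^{-1/d})$ when $d\ge3$. Liang (2019) proved a minimax lower bound of order $N^{-1/d}\log\log N/\log N$, and Niles-Weed and Rigollet (2022) proved $(N\log N)^{-1/d}$. The latter bound comes from a reduction to total variation, where the best estimator really does gain a logarithm in sample size (Valiant and Valiant, 2011; Jiao et al., 2018). Niles-Weed and Rigollet left open whether the same gain occurs for transport.

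Manole and Niles-Weed (2024) obtained the corresponding lower bound $(N\log N)^{-p/d}$ for $W_p^p$, $p\le 2$. A power of $\log N$ is still lost in the recent bounds of Kato and Wang (2026) and Leung et al. (2026).

This paper makes four contributions.

(a) We extend the guarantee of Rakotomamonjy et al. to arbitrary weights, with fewer templates and smaller bags. This step uses standard tools.

(b) We show that no classifier can improve on the resulting bag size by more than a power of $\log\log(1/\gamma)$.

(c) We show that for the $W_1$ embedding itself the order $\gamma^{-d}$ is exact.

(d) We reduce the gap in the estimation problem from a power of $\log N$ to a power of $\log\log N$. In particular, the rate $(N\log N)^{-p/d}$ is not attainable.

## 2 Framework

### 2.1 Setting

A learning problem is a law $P$ on pairs $(\mu,y)$, where $\mu$ is a probability measure on $\mathcal X$ and the label $y\in\{-1,1\}$ is a function of $\mu$. The class-conditional laws are $P_+$ and $P_-$. A bag consists of $N$ independent points from $\mu$, and $\hat\mu$ is its empirical measure. Different bags are drawn independently.

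For measures of equal finite mass we write
$$T(\mu,\nu)=W_p^p(\mu,\nu)=\min_\pi\int|x-x'|^p\,d\pi(x,x'),$$
where $\pi$ ranges over couplings and $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ depend only on $d$ and $p$, and may change from line to line.

### 2.2 Dissimilarity functions

A dissimilarity is a measurable function $\mathcal D$ of two distributions with values in $[0,M]$.

**Definition 1** (Balcan et al., 2008). $\mathcal D$ is *$(\epsilon,\gamma)$-good* for $P$ if there is a weighting function $w$ with values in $[0,1]$ whose score
$$f(\mu)=\mathbf E_{\nu\sim P_-}[w(\nu)\mathcal D(\mu,\nu)]-\mathbf E_{\nu\sim P_+}[w(\nu)\mathcal D(\mu,\nu)]$$
satisfies $P(yf(\mu)\ge\gamma)\ge1-\epsilon$.

Draw independent templates $\nu_1,\dots,\nu_n\sim P_+$ and $\zeta_1,\dots,\zeta_n\sim P_-$, and one bag from each. The empirical embedding is
$$\hat\rho(\hat\mu)=\big(\mathcal D(\hat\mu,\hat\nu_1),\dots,\mathcal D(\hat\mu,\hat\nu_n),\mathcal D(\hat\mu,\hat\zeta_1),\dots,\mathcal D(\hat\mu,\hat\zeta_n)\big).$$
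It *has a separator of error $\epsilon'$ at margin $\gamma'$* if some $v$ with $\|v\|_1\le1$ satisfies $\mathbf P(y\langle v,\hat\rho(\hat\mu)\rangle<\gamma')\le\epsilon'$. This probability is over a new example and its bag.

## 3 Learning with empirical distributions

Theorem 2 of Rakotomamonjy et al. (2018) assumes $w\equiv1$ and takes $n=32M^2\gamma^{-2}\log\frac{2}{\delta^2(1-\lambda)}$ for some $\lambda\in(0,1)$. It asks that a tail probability of $\mathcal D(\mu,\hat\mu)$ be at most $\lambda\delta^2/N$. We first allow arbitrary weights and a tail probability of $\delta/2$.

**Theorem 1.** *Let $\mathcal D$ be an $(\epsilon,\gamma)$-good pseudometric, and let $n\ge16M^2\gamma^{-2}\log(2/\delta^2)$ with $\delta\in(0,1)$. Suppose that every $\mu$ satisfies*
$$\mathbf E\,\mathcal D(\mu,\hat\mu)\le\gamma/16,\qquad \mathbf P(\mathcal D(\mu,\hat\mu)>\gamma/16)\le\delta/2 .$$
*Then, with probability at least $1-\delta$, the embedding $\hat\rho$ has a separator of error $\epsilon+\delta$ at margin $\gamma/4$.*

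For transport costs we obtain a two-sided statement, which is our main result.

**Theorem 2.** *Let $\mathcal X=[0,1]^d$, $1\le p\le2$, $d>2p$ and $\mathcal D=W_p^p$, with $M=d^{p/2}$.*

*(i) If $\mathcal D$ is $(\epsilon,\gamma)$-good and $n$ is as in Theorem 1, the conclusion of Theorem 1 holds whenever*
$$N\ge C\big(\gamma^{-d/p}+\gamma^{-2}\log(2/\delta)\big).$$

*(ii) For every small enough $\gamma$ there is a problem for which $\mathcal D$ is $(0,\gamma)$-good with $w\equiv1$, and on which every rule that predicts $y$ from a bag of size*
$$N\le\frac{\gamma^{-d/p}}{(\log\log(1/\gamma))^{C}}$$
*errs with probability at least $1/3$. The rule may be randomized and may depend on $P$.*

*(iii) Let $p=1$. For every small enough $\gamma$ and every $N\le c\gamma^{-d}$, there is a problem for which $\mathcal D$ is $(0,\gamma)$-good with $w\equiv1$, but $\hat\rho$ has no separator of error $1/10$ at margin $\gamma/4$. This holds for every $n$ and every draw of the templates.*

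In (i), the confidence level enters only through the lower-order term $\gamma^{-2}\log(2/\delta)$. Part (ii) lets the rule know $P$, so it applies to every choice of features and every amount of labelled data.

Part (ii) also shows that any sufficient condition on $N$ must involve $\gamma$. The accuracy in the tail condition of Rakotomamonjy et al., printed there as $\epsilon/4$, therefore has to shrink with $\gamma$.

Theorem 1 and part (i) are proved in Appendix A, and parts (ii) and (iii) in Section 4. Part (ii) rests on the following lemma, proved in Appendices B to D.

**Lemma 1.** *Let $d\ge3$ and $1\le p\le2$. There is $C$ such that the following holds for all large $N$, with $\gamma_N=N^{-p/d}(\log\log N)^{-C}$. There are distributions $\nu_+,\nu_-$ on $[0,1]^d$, finitely supported priors $\Pi_+,\Pi_-$ on such distributions, and a number $\tau$, with these properties.*

*(a) If $\mu\in\operatorname{supp}\Pi_y$, then $T(\mu,\nu_y)\le\tau-\gamma_N$ and $T(\mu,\nu_{-y})\ge\tau+\gamma_N$.*

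*(b) The two mixtures $\int\mu^{\otimes N}d\Pi_\pm(\mu)$ are within $1/N$ in total variation.*

*(c) If $\mu$ is in either support, then $|\mathbf E_{\mu'\sim\Pi_+}T(\mu,\mu')-\mathbf E_{\mu'\sim\Pi_-}T(\mu,\mu')|\le1/N$.*

The idea is that a Euclidean transport cost can encode the maximum flow of a network. We build two random networks that have different maximum flows and are at statistical distance $\chi$ when sampled.

Many copies of these networks are then wired into a larger pair. Each such step loses a constant factor in the transport gap per unit of volume and mass, but it raises $\log(1/\chi)$ to a power greater than one. After $O(\log\log\log N)$ steps, $\chi$ is polynomially small in $N$ and the total loss is a power of $\log\log N$.

Several ingredients are classical:

- Lower bounds from priors with matching moments go back to Lepski et al. (1999) and Cai and Low (2011).
- Codes of large dual distance are a standard source of indistinguishable inputs (Ben-Sasson et al., 2005). Khot and Naor (2006) used cosets of codes to study transport metrics.
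- The relation between up-sets, cuts and matchings appears in Picard (1976) and Fischer et al. (2002).
- The reduction of capacitated flows to transportation problems is in Ford and Fulkerson (1962).

To our knowledge, the ordered set of Appendix B and the recursive Euclidean construction of Appendix C are new.

## 4 $(\epsilon,\gamma)$-good Wasserstein problems that need large bags

### 4.1 Optimal transport distances

For $1\le p\le2$ and $d>2p$, it is known that all distributions $\mu,\nu$ on $[0,1]^d$ satisfy
$$\mathbf E|T(\hat\mu,\hat\nu)-T(\mu,\nu)|\le CN^{-p/d}.\tag{1}$$
See Fournier and Guillin (2015) for $p=1$, Chizat et al. (2020) for $p=2$, and Manole and Niles-Weed (2024) and Hundrieser et al. (2024) for the remaining cases. Lemma 1 nearly matches this bound.

**Corollary 1.** *Let $1\le p\le2$ and $d>2p$. For large $N$,*
$$\frac{N^{-p/d}}{(\log\log N)^{C}}\le\inf_{\hat T}\sup_{\mu,\nu}\mathbf E|\hat T-W_p^p(\mu,\nu)|\le CN^{-p/d},$$
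*where $\hat T$ uses $N$ points from each distribution. The lower bound holds even if $\nu$ is known.*

*Proof.* Take $\nu=\nu_+$ and $\mu\sim\Pi_y$ with $y$ uniform. Guess $y$ by comparing $\hat T$ with $\tau$. By Lemma 1(b), the guess is wrong with probability at least $(1-1/N)/2$. By Lemma 1(a), a wrong guess forces $|\hat T-T(\mu,\nu)|\ge\gamma_N$. The upper bound is (1). ∎

### 4.2 Discriminating with an arbitrary rule

We prove Theorem 2(ii). Take equally likely classes, $P_y=\frac34\Pi_y+\frac14\delta_{\nu_y}$ and $w\equiv1$.

For $\mu\in\operatorname{supp}\Pi_y$, parts (a) and (c) of Lemma 1 give
$$yf(\mu)\ge\tfrac14\cdot2\gamma_N-1/N\ge\gamma_N/4 .$$
For $\mu=\nu_y$, part (a) gives $yf(\nu_y)\ge\frac34\cdot2\gamma_N$. Hence the label is a function of $\mu$, and $T$ is $(0,\gamma_N/4)$-good.

By part (b), a rule using at most $N$ points errs with probability at least $\frac34\cdot\frac12(1-1/N)\ge\frac13$.

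Given a small $\gamma$, apply this with $N=\lfloor\gamma^{-d/p}(\log\log(1/\gamma))^{-C'}\rfloor$. For a large enough constant $C'$ we have $\gamma_N/4\ge\gamma$. ∎

### 4.3 Discriminating with the empirical embedding

We prove Theorem 2(iii). Choose $m\ge\gamma^{-d}/3$ disjoint pairs of neighbouring points in $\gamma\mathbb Z^d\cap[0,1]^d$. A string $\theta\in\{0,1\}^m$ selects one point of each pair. Let $\mu_\theta$ be uniform on the selected points. Then $W_1(\mu_\theta,\mu_{1-\theta})=\gamma$. So $W_1$ is $(0,\gamma)$-good for the balanced problem with $P_+=\delta_{\mu_\theta}$ and $P_-=\delta_{\mu_{1-\theta}}$.

Fix an $N$-point empirical measure $\hat\nu$ on the $2m$ points, and put
$$g_{\hat\nu}(\theta)=\mathbf EW_1(\hat\mu_\theta,\hat\nu)-\mathbf EW_1(\hat\mu_{1-\theta},\hat\nu).$$
For uniform $\theta$ this has mean zero, and flipping one bit changes it by at most $2\gamma/m$. McDiarmid's inequality gives $\mathbf P(|g_{\hat\nu}|\ge\gamma/5)\le2e^{-m/50}$.

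There are at most $\binom{2m+N}{N}$ choices of $\hat\nu$, which is less than $e^{m/50}/2$ when $N\le cm$ and $m$ is large. We can therefore fix $\theta$ with $|g_{\hat\nu}(\theta)|<\gamma/5$ for all $\hat\nu$.

Couple the bags of the two classes so that they use the same pairs. For $\|v\|_1\le1$, the variable $X=\langle v,\hat\rho(\hat\mu_\theta)-\hat\rho(\hat\mu_{1-\theta})\rangle$ satisfies $|X|\le\gamma$ and $\mathbf EX<\gamma/5$. A separator of error $1/10$ at margin $\gamma/4$ would give $\mathbf P(X\ge\gamma/2)\ge4/5$, and hence $\mathbf EX\ge\gamma/5$. This is a contradiction. ∎

## 5 Conclusion

Under $(\epsilon,\gamma)$-goodness alone, Wasserstein distance measure machines use bags of optimal size up to a power of $\log\log(1/\gamma)$. Likewise, the plug-in estimator of $W_p^p$ is minimax up to a power of $\log\log N$.

The bounds derived from Lemma 1 are asymptotic, and their constants are very large. We do not know whether the iterated logarithm can be removed. For $p>1$ our lower bounds concern the cost $W_p^p$, and they do not improve the known bound for its $p$-th root.

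## Appendix A. Proofs of Theorem 1 and Theorem 2(i)

We follow the averaging argument of Balcan et al. (2008). Define $\bar f(\hat\mu)$ like $f(\mu)$, with $\mathcal D(\hat\mu,\hat\nu)$ in place of $\mathcal D(\mu,\nu)$ and with expectations over both $\nu$ and its bag. Put
$$v=\tfrac1{2n}\big(-w(\nu_1),\dots,-w(\nu_n),w(\zeta_1),\dots,w(\zeta_n)\big),\qquad \hat f=2\langle v,\hat\rho\rangle .$$
For fixed $(\hat\mu,y)$, Hoeffding's inequality over the templates and their bags gives
$$\mathbf P\big(y(\bar f-\hat f)>\gamma/4\big)\le e^{-n\gamma^2/(16M^2)}\le\delta^2/2 .$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the pairs $(\hat\mu,y)$ for which this event occurs have mass at most $\delta/2$. It remains to show
$$\mathbf P\big(y(f(\mu)-\bar f(\hat\mu))>\gamma/4\big)\le\delta/2,\tag{2}$$
because then $y\hat f\ge\gamma/2$ outside a set of mass $\epsilon+\delta$.

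In Theorem 1, the triangle inequality gives $|f(\mu)-\bar f(\hat\mu)|\le2\mathcal D(\mu,\hat\mu)+\gamma/8$, and (2) follows.

In Theorem 2(i), inequality (1) gives $|\mathbf E[\bar f(\hat\mu)\mid\mu]-f(\mu)|\le CN^{-p/d}\le\gamma/8$. Changing one point of the bag changes $\bar f$ by at most $2M/N$. By McDiarmid's inequality, the left side of (2) is at most $\exp(-N\gamma^2/(128M^2))\le\delta/2$. ∎

## Appendix B. A minimum cut that low moments do not determine

Let $\preceq$ be a reflexive and transitive relation on a finite set $Z$. A set $U$ is an *up-set* if $z\in U$ and $z\preceq z'$ imply $z'\in U$. For $a\in[0,1]^Z$, put
$$\Phi(a)=\min_{U\text{ up-set}}\frac1{|Z|}\Big(\sum_{z\notin U}a_z+\frac{|U|}2\Big)\in[0,\tfrac12].$$

**Lemma 2.** *For every large $m$ there are such a set $Z$, with $|Z|\le m^{2m}$, and two laws on $[0,1]^Z$, indexed by $b\in\{0,1\}$, with these properties. All their moments of total degree at most $c\sqrt m$ agree. Under law $b$, the value $\Phi(a)$ is a constant $\Phi_b$, and $\Phi_1-\Phi_0\ge1/10$.*

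*Proof.* Set $\eta=1/200$.

*A code and a distant coset.* Let $l=\lfloor\eta^2m/4\rfloor$. For a small constant $c_0>0$, fewer than $2^l$ nonzero vectors of $\mathbb F_2^m$ have weight at most $c_0m$. By a union bound, some $l\times m$ binary matrix annihilates none of them.

Write its row space as a multiplicative subgroup $\mathcal C_0\subset\{\pm1\}^m$. Every nonconstant multilinear monomial of degree at most $c_0m$ has mean zero on each coset of $\mathcal C_0$.

Since $2|\mathcal C_0|e^{-\eta^2m/2}<1$, Hoeffding's inequality gives a sign vector whose inner products with all of $\mathcal C_0$ are at most $\eta m$ in absolute value. Its coset $\mathcal C_1$ satisfies
$$|\langle\omega,\sigma\rangle|\le\eta m\qquad(\omega\in\mathcal C_0,\ \sigma\in\mathcal C_1).\tag{3}$$

*The ordered set.* Let $R=\lceil\sqrt{3m}/\eta\rceil$. Consider a random triple $z=(u,h,j)$ with independent components:

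- $u\in\mathbb Z^m$ has independent coordinates, each taking the value $i$ with weight $(R-|i|)_+^2$;
- $h$ is uniform on $\eta\mathbb Z\cap(-1,1]$;
- $j$ is uniform on $\{0,1,2,3\}$.

The weights are integers with sum $(2R^3+R)/3\le R^3$. So this law is uniform on a multiset $Z$ of size at most $1600R^{3m}\le m^{2m}$. We regard repeated triples as distinct elements.

For any triple, in $Z$ or not, and any $\sigma\in\{\pm1\}^m$, let
$$\vartheta_\sigma(z)=\pi\langle\sigma,u\rangle/m+j\pi/2,\qquad\psi_\sigma(z)=\cos\vartheta_\sigma(z).$$
Declare $z\preceq z'$ if $h+\psi_\omega(z)\le h'+\psi_\omega(z')$ for all $\omega\in\mathcal C_0$.

*The case $\sigma\in\mathcal C_0$.* The set $U=\{h+\psi_\sigma>0\}$ is an up-set. Given $(u,j)$, the probability of $z\notin U$ is within $\eta$ of $(1-\psi_\sigma)/2$. Averaging over $j$ gives $\mathbf E\psi_\sigma=0$ and $\mathbf E\psi_\sigma^2=1/2$. Therefore
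$$\mathbf E[\mathbf 1_{z\notin U}\psi_\sigma]\le-1/4+\eta.\tag{4}$$

*The case $\sigma\in\mathcal C_1$.* Put $z^+=(u+\sigma,h+4\eta,j)$. Then $\psi_\sigma(z^+)=-\psi_\sigma(z)$. By (3), each $\psi_\omega$ with $\omega\in\mathcal C_0$ changes by at most $\pi\eta$, so $z\preceq z^+$.

The squared Hellinger distance $\sum_i(\sqrt{p_i}-\sqrt{p_{i+1}})^2$ between the law $(p_i)$ of a coordinate of $u$ and its unit shift is $6R/(2R^3+R)\le3/R^2$. This quantity is subadditive over products, and its square root bounds total variation. Hence $u$ and $u+\sigma$ are within $\eta$ in total variation, and $z$ and $z^+$ are within $3\eta$.

Let $U$ be any up-set of $Z$. Extend it to its upward closure among all triples, and let $\iota$ be the indicator of the complement. Then $\iota(z^+)\le\iota(z)$, and
$$\big|\mathbf E[(\iota(z)+\iota(z^+))\psi_\sigma(z)]\big|\le6\eta,$$
$$\big|\mathbf E[(\iota(z)-\iota(z^+))\psi_\sigma(z)]\big|\le\mathbf E[\iota(z)-\iota(z^+)]\le3\eta .$$
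Adding these gives
$$|\mathbf E[\mathbf 1_{z\notin U}\psi_\sigma]|\le5\eta.\tag{5}$$

*The two laws.* On $Z$ we have $|\vartheta_\sigma|\le\pi(R+2)$. On this range the error of the degree-$12R$ Taylor polynomial of cosine tends to zero, because $e\pi<12$. After rescaling it, we get a polynomial $g$ with $|g|\le1$ and $|g-\cos|\le\eta$ there.

Let law $b$ be that of
$$a_z=\tfrac12\big(1+g(\vartheta_\sigma(z))\big),\qquad\sigma\text{ uniform on }\mathcal C_b .$$
Each $a_z$ has degree at most $12R$ in $\sigma$. So the moments agree up to degree $\lfloor c_0m/(12R)\rfloor\ge c\sqrt m$.

For $\omega\in\mathcal C_0$, the coordinatewise multiplication $u\mapsto\omega u$ preserves $Z$ and $\preceq$, and it exchanges $\vartheta_\sigma$ with $\vartheta_{\omega\sigma}$. Hence $\Phi(a)$ is constant on each coset. Finally,
$$\Phi(a)=\tfrac12+\tfrac12\min_U\mathbf E[\mathbf 1_{z\notin U}\,g(\vartheta_\sigma)].$$
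By (4) and (5), $\Phi_0\le3/8+\eta$ and $\Phi_1\ge1/2-3\eta$. ∎

## Appendix C. Circuits

### C.1 Definitions and substitution

We consider finite directed graphs with capacities whose vertices are points of $\mathbb R^d$. Opposite arcs are allowed. The coordinate $x_d$ is called height, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The *halo* of an arc or segment is the open ball centred at its midpoint with radius $3/5$ of its length.

A *circuit* is such a graph with terminals $s$ and $t=s+\mathbf e_d$ that satisfies two conditions.

- **(C1)** Every non-terminal vertex is within $1/10$ of the midpoint of $[s,t]$.
- **(C2)** The halo of each arc contains no vertex except its endpoints, and it lies in the halo of $[s,t]$.

A *potential* is a function $\varphi$ from the vertices to $[0,1]$ with $\varphi(s)=1$ and $\varphi(t)=0$. Its cut value is
$$\operatorname{cut}(\varphi)=\sum_e\operatorname{cap}(e)\big(\varphi(\operatorname{tail}e)-\varphi(\operatorname{head}e)\big)_+ .$$

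**Lemma 3.** *Take a graph with vertices in $\mathbb Z^d$ and arcs of length one. Insert translates of circuits on distinct vertical unit edges that carry no arc. In the resulting graph:*

*(a) no halo contains a third vertex;*

*(b) two vertices that are not in a common inserted circuit are at distance at least $2/5$;*

*(c) if $\Psi$ is $\lambda'$-Lipschitz on $\mathbb Z^d$ and each circuit has a $\lambda$-Lipschitz potential $\varphi$, with $\lambda\ge1$, then extending $\Psi$ to each circuit by $\Psi(t)+(\Psi(s)-\Psi(t))\varphi$ gives a $9\lambda\lambda'$-Lipschitz function.*

*Proof.* The halo of a unit edge contains no third lattice point. Midpoints of distinct unit edges are at least $1/\sqrt2$ apart, and $1/\sqrt2-1/10>3/5$. Together with (C1) and (C2), this proves (a).

A non-terminal vertex of an inserted circuit is at distance at least $2/5$ from $\mathbb Z^d$, and at least $1/\sqrt2-1/5$ from the non-terminal vertices of other circuits. This proves (b).

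Part (c) is immediate within one circuit. Every vertex is within $3/5$ of a lattice point whose value differs from its own by at most $\lambda'$. So any other pair $x,x'$ has values differing by at most $2\lambda'+\lambda'(|x-x'|+6/5)$. By (b), this is at most $9\lambda'|x-x'|$. ∎

### C.2 The recursion

From now on $N$ is large in terms of $d$ and $p$. Set
$$\Lambda=\log\log\log N,\qquad\ell_1=60\Lambda,\qquad\ell_{k+1}=\ell_k^{1.1},\qquad H_k=\lceil\exp\ell_k\rceil,$$
$$\xi=H_1^{-1/2},\qquad\beta=\tfrac12H_1^{-3d}.$$
Let $r$ be the largest integer with $\ell_{r+1}\le\log N$. Then
$$1\le r\le11\Lambda,\qquad r\xi\le10^{-r}/4,\qquad H_r^{2dr}\le N\le H_{r+2}.\tag{6}$$

At level $k$ we use Lemma 2 with $m=\lfloor\sqrt{\ell_k}\rfloor$. Let $q_k$ be the size of its ordered set, and let $K_k\ge c\ell_k^{1/4}$ be the integer degree up to which the moments agree. Since $\log q_k\le\sqrt{\ell_k}\log\ell_k$,
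$$3q_1^2\le H_1,\qquad 3q_k^2\le H_{k-1}\quad(k\ge2).\tag{7}$$

The *erased version* of a binary string reveals each bit independently with probability $\beta$ and hides the others.

**Lemma 4.** *There is $C_1=C_1(d)$ such that the following holds for $0\le k\le r$. There are circuits indexed by $\theta\in\{0,1\}^{V_k}$, laws $\pi_{k,0},\pi_{k,1}$ on $\theta$, numbers $I_k,L_k\ge1$, and numbers $\kappa_{k,0},\kappa_{k,1}\in[0,1]$ with $\kappa_{k,1}-\kappa_{k,0}\ge10^{-k}$, with these properties.*

*(P1) The circuits differ only in the directions of $V_k$ vertex-disjoint arcs of capacity one, called switches, which are given by $\theta$. The switches have length $1/(5L_k)$, and no two vertices are closer than this.*

*(P2) If $\theta\in\operatorname{supp}\pi_{k,b}$, the maximum flow from $s$ to $t$ is at least $I_k(\kappa_{k,b}-k\xi)$. Moreover, some $5C_1^k$-Lipschitz potential has cut value at most $I_k(\kappa_{k,b}+k\xi)$.*

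*(P3) Let $\chi_k$ be the $L^1$ distance between the laws of the erased string under $\pi_{k,0}$ and $\pi_{k,1}$. Then $\chi_0=H_1^{-3d}$, and $\chi_k\le H_{k+2}^{-3d}$ for $k\ge1$.*

*(P4) If $S_k$ is the sum of all capacities, then*
$$\frac{V_k}{I_k}=\prod_{i=1}^kq_iH_i\le L_k,\qquad C_1^{-k}L_k^d\le V_k\le\prod_{i=1}^kH_i^{2d},\qquad S_k\le C_1(k+1)H_1V_k .$$

*Proof.* For $k=0$, take four points of a vertical line at heights $0,\frac25,\frac35,1$, joined by three arcs of capacity one. The outer arcs point up. The middle arc points up if $\theta=1$ and down if $\theta=0$. Take $\pi_{0,b}=\delta_b$, $\kappa_{0,b}=b$ and $V_0=I_0=L_0=1$. With the potential $(1,1,0,0)$, all claims hold.

Now let $k\ge1$. Abbreviate $H=H_k$, $q=q_k$, $K=K_k$ and $I=I_{k-1}$. Put $\kappa=\kappa_{k-1,0}$ and $\Delta=\kappa_{k-1,1}-\kappa$. Identify $Z$ with $\{1,\dots,q\}$, and let $B=3qH\le H^2$. For $z\in Z$, define the strip
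$$\Sigma_z=\{x\in\{0,\dots,B-1\}^{d-1}:\ 2zH\le x_1<(2z+1)H\}.$$
It has $A=HB^{d-2}\ge H^2$ points. Set $I_k=qAI$ and $\kappa_{k,b}=\kappa+\Delta\Phi_b$. By Lemma 2, the new gap is at least $10^{-k}$.

*Step 1: one floor.* A floor occupies heights $0$ to $3H$. Its entrance is the origin and its exit is $3H\mathbf e_d$. It has three kinds of vertical parts, all directed upward.

- *Columns.* Above each point of each strip, $H$ circuits of level $k-1$ are placed in series from height $0$ to $H$.
- *Links.* For each pair $z\preceq z'$, a lattice path runs from height $H$ to $2H$ above $(2zH,2z'H,0,\dots,0)\in\Sigma_z$. This uses $d\ge3$.
- *Limiters.* For each $z'$, a lattice path runs from height $2H$ to $3H$ above $(0,2z'H,0,\dots,0)$. Its arcs have capacity $AI(\kappa+\Delta/2)$.

For each column over $\Sigma_z$ and each $z'\succeq z$, fix a *route* from the entrance to the exit. It passes through that column, the link $(z,z')$ and the limiter $z'$. These parts are joined by shortest horizontal lattice paths at heights $0$, $H$, $2H$ and $3H$. Thus the route stays over $\Sigma_z$ at height $H$, and keeps $x_2=2z'H$ at height $2H$.

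Each horizontal arc or link arc receives capacity $I$ for every route that uses it.

*Step 2: the circuit.* Stack $q$ floors, identifying each exit with the next entrance. The stack runs from $0$ to $B\mathbf e_d$ and contains $q^2AH=B^d/9$ circuits of level $k-1$.

Choose $j_*$ with $10dB\le2^{j_*}<20dB$. Put $o=\frac B2\mathbf e_d$ and $R_0=B/2+2^{j_*}$. On the vertical axis, add vertices at heights $-2^j$ and $B+2^j$ for $0\le j\le j_*$, and add the terminals $o\pm5R_0\mathbf e_d$. All of these are lattice points. Below height $0$ and above height $B$, join consecutive axis vertices by upward arcs of capacity $I_k$, including the arcs that meet the stack.

All non-terminal vertices are within $R_0$ of $o$, and all halos lie within $5.4R_0$ of $o$. Lemma 3(a) applies to every arc except the axis arcs that do not meet the stack. We check these above the stack; the lower ones are symmetric.

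- The halo of the arc from $B+2^j$ to $B+2^{j+1}$ lies strictly between heights $B+0.9\cdot2^j$ and $B+2.1\cdot2^j$.
- The halo of the last arc extends beyond its endpoints by $0.4R_0<2^{j_*-1}$.

Neither contains a third vertex. So scaling by $1/(10R_0)$ produces a circuit. By Lemma 3(b), it satisfies (P1) with
$$V_k=B^dV_{k-1}/9,\qquad L_k=10R_0L_{k-1},\qquad B\le10R_0\le205dB.\tag{8}$$

*Step 3: the laws.* To sample $\pi_{k,b}$, first draw $a$ from law $b$ of Lemma 2. Give each $x\in\Sigma_z$ an independent type $b_x\sim\mathrm{Bernoulli}(a_z)$. Give the $qH$ circuits above $x$ independent strings with law $\pi_{k-1,b_x}$.

Finally, condition on the event that, for every $z$, the mean type on $\Sigma_z$ is within $\xi$ of $a_z$. By Hoeffding's inequality, this event fails with probability at most $2q\exp(-2A\xi^2)\le2q\exp(-2H)$.

*Step 4: a flow.* A column above $x$ can carry any amount up to $I(\kappa+\Delta b_x-(k-1)\xi)_+$, which is at most $I$. Let the *supply* of $z$ be the sum of these amounts over $\Sigma_z$. It is at least $AI(\kappa+\Delta a_z-k\xi)$.

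Consider the bipartite network with these supplies on the left, the limiter capacities on the right, and an arc of infinite capacity for each $z\preceq z'$. Its minimum cut is the minimum over $U\subset Z$ of the supplies outside $U$ plus the limiter capacities on the upward closure of $U$. Replacing $U$ by its upward closure does not increase this sum. Hence its maximum flow is at least
$$qAI(\kappa+\Delta\Phi(a)-k\xi)=I_k(\kappa_{k,b}-k\xi),$$
and it is at most $I_k$.

Split this flow among the routes. No route carries more than $I$, so all capacities are respected. Repeating it on every floor and along the axis gives the flow required in (P2).

*Step 5: a potential.* Let $U$ attain $\Phi(a)$. Choose a $1/H$-Lipschitz function $\alpha:\mathbb R\to[0,1]$ equal to $\mathbf 1_{z\in U}$ on $[2zH,(2z+1)H]$ for each $z$. Let $\psi$ take the values
$$1,\quad\alpha(x_1),\quad\alpha(x_2),\quad0\qquad\text{at heights}\qquad0,\quad H,\quad2H,\quad3H,$$
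and interpolate linearly in height. On floor $i\in\{0,\dots,q-1\}$, put
$$\Psi(x)=\big(q-1-i+\psi(x-3iH\mathbf e_d)\big)/q .$$
Set $\Psi=1$ below the stack and $\Psi=0$ above it.

The function $\Psi$ is continuous. It depends on three coordinates, with partial derivatives at most $1/(qH)$ in absolute value, so it is $6/B$-Lipschitz. Extend it to the inserted circuits by Lemma 3(c), using their potentials from (P2). After scaling, its Lipschitz constant is at most $54\cdot205d\cdot5C_1^{k-1}$, which is at most $5C_1^k$ for large $C_1$.

We now compute its cut value. The potential is constant on horizontal arcs and on the added axis arcs. It is nondecreasing along links, because $U$ is an up-set. On each floor it drops by $1/q$ along the columns with $z\notin U$ and along the limiters with $z\in U$. It is constant on the other columns and limiters. Summing over the $q$ floors, the cut value is at most
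$$\sum_{z\notin U}AI(\kappa+\Delta a_z+k\xi)+\sum_{z\in U}AI(\kappa+\Delta/2)\le I_k(\kappa_{k,b}+k\xi).$$
This completes (P2).

*Step 6: indistinguishability.* Let $Q_{b'}$ be the law of the erased strings above a point of type $b'$. Then $\|Q_1-Q_0\|_1\le qH\chi_{k-1}$. Before the conditioning in Step 3, the whole erased string has law
$$\mathbf E_a\bigotimes_{z\in Z}\ \bigotimes_{x\in\Sigma_z}\big(Q_0+a_z(Q_1-Q_0)\big).$$
Expand the product. A term with $i$ factors $Q_1-Q_0$ has as its coefficient a moment of $a$ of degree $i$. These coefficients lie in $[0,1]$, and they agree under the two laws when $i\le K$.

By induction $\chi_{k-1}\le H^{-3d}$, so $qA\cdot qH\chi_{k-1}\le B^dH^{-3d}\le1/H$. Accounting for the conditioning under both laws,
$$\chi_k\le\sum_{i>K}H^{-i}+8q\exp(-2H)\le\exp(-c\ell_k^{5/4}).$$
Since $\ell_{k+2}=\ell_k^{1.21}$ and $\ell_k\ge\ell_1$ is large, this proves (P3).

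*Step 7: sizes.* The first two claims of (P4) follow from (8) and $I_k=B^{d-1}I/3$.

There are at most $q^3A$ routes in the stack, each with at most $3dB$ horizontal or link arcs. They contribute capacity at most $dq^2B^dI$. The limiters contribute at most $q^2HAI\le B^dI$, and the axis arcs contribute $2(j_*+2)I_k\le CB^dI$. Therefore
$$\frac{S_k}{V_k}\le\frac{S_{k-1}}{V_{k-1}}+Cq^2\frac{I_{k-1}}{V_{k-1}}\le\frac{S_{k-1}}{V_{k-1}}+CH_1 .$$
The last step uses (7) and, for $k\ge2$, the bound $V_{k-1}/I_{k-1}\ge H_{k-1}$. This constant $C$ depends only on $d$ and not on $C_1$, so (P4) follows. ∎

## Appendix D. From circuits to transport

Take $k=r$ in Lemma 4 and drop that index from $V$, $I$, $L$, $\kappa_b$ and $\pi_b$. Put
$$\lambda=5C_1^r,\qquad G=\frac{(10L)^{1-p}}{99\lambda}.$$

Place the circuit with $s=0$ and $t=\mathbf e_d$. Close it with three arcs of capacity $I$:
$$t\to\mathbf e_1+\mathbf e_d\to\mathbf e_1\to s .$$
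Call the middle one $e_*$. For $e\ne e_*$, let $o_e$ be the midpoint of $e$. Let $o_{e_*}$ be the point of $e_*$ with
$$|o_{e_*}-\operatorname{head}e_*|^p-|o_{e_*}-\operatorname{tail}e_*|^p=G .$$

Define
$$\mu^\theta=\sum_e\operatorname{cap}(e)\,\delta_{\operatorname{head}e},\qquad\nu^\circ=\sum_e\operatorname{cap}(e)\,\delta_{o_e},\qquad T_0=\sum_e\operatorname{cap}(e)\,|o_e-\operatorname{head}e|^p .$$
Neither $\nu^\circ$ nor $T_0$ depends on $\theta$. Both measures have mass $S=S_r+3I$. By (P4) and (6), $V\le S\le\exp(C\Lambda)V$.

The map $\theta\mapsto\mu^\theta$ is affine, and we extend it to $[0,1]^V$. Then
$$T(\mu^\theta,\mu^{\theta'})=(5L)^{-p}\|\theta-\theta'\|_1.\tag{9}$$
Indeed, by (P1), mass at least $\|\theta-\theta'\|_1$ must move by at least $1/(5L)$, and moving it along the switches attains this cost.

**Lemma 5.** *If $\theta\in\operatorname{supp}\pi_b$, then $|T(\mu^\theta,\nu^\circ)-(T_0-GI\kappa_b)|\le GIr\xi$.*

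*Proof.* For the upper bound, (P2) gives a feasible circulation $(x_e)$ with $x_{e_*}=I(\kappa_b-r\xi)_+$. Send mass $x_e$ to $o_e$ from the tail of $e$, and mass $\operatorname{cap}(e)-x_e$ from its head. Conservation of flow makes this a coupling of $\mu^\theta$ and $\nu^\circ$. Its cost is $T_0-Gx_{e_*}$.

For the lower bound, extend the potential $\varphi$ of (P2) by $\varphi(\mathbf e_1)=1$ and $\varphi(\mathbf e_1+\mathbf e_d)=0$. It is $9\lambda$-Lipschitz by Lemma 3(c) with $\Psi=1-x_d$. Weak duality gives
$$T(\mu^\theta,\nu^\circ)\ge\sum_e\operatorname{cap}(e)\Big[G\varphi(\operatorname{head}e)+\min_x\big(|x-o_e|^p-G\varphi(x)\big)\Big],\tag{10}$$
where $x$ ranges over the vertices. We claim that each minimum is attained at an endpoint of $e$.

Let $e\ne e_*$ have half-length $h\ge1/(10L)$, and let $x_0$ be one of its endpoints. By Lemma 3(a), any third vertex $x$ has $D=|x-o_e|\ge6h/5$. Hence $D+h\le11(D-h)$, and
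$$G(\varphi(x)-\varphi(x_0))\le99\lambda G(D-h)\le h^{p-1}(D-h)\le D^p-h^p .$$
For $e_*$, both endpoints give the same value, which is at most $1/2$. Every other vertex is at distance at least $9/10$ and gives at least $0.81-G>1/2$. This proves the claim.

The bracket in (10) is therefore $|o_e-\operatorname{head}e|^p$ for the three closing arcs. For every other arc it is
$$|o_e-\operatorname{head}e|^p-G\big(\varphi(\operatorname{tail}e)-\varphi(\operatorname{head}e)\big)_+ .$$
So the right side of (10) equals $T_0-G\operatorname{cut}(\varphi)$, which is at least $T_0-GI(\kappa_b+r\xi)$. ∎

**Proof of Lemma 1.** Let $J=\lceil N/(\beta V)\rceil$. By (P4) and (6), $V\le N$, so $N/\beta\le JV\le2N/\beta$.

Take $2J$ translates of the closed circuit, called tiles, by distinct vectors of $4\mathbb Z^d$ lying in a cube of side $CJ^{1/d}$. Each tile has diameter at most $2$, and distinct tiles are at distance at least $2$.

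If two measures on the tiles give equal mass to each tile, their transport cost is the sum of the costs on the tiles. Indeed, in any coupling the mass leaving a tile equals the mass entering it, and matching these two within the tile costs no more.

Split the tiles into two groups of size $J$, labelled $+$ and $-$.

- Under $\Pi_y$, each tile carries $\mu^\theta$ with an independent string $\theta$. The string has law $\pi_1$ in group $y$ and law $\pi_0$ in group $-y$.
- The measure $\nu_y$ equals $\nu^\circ$ on each tile of group $y$, and $\mu^{(1/2,\dots,1/2)}$ on each tile of group $-y$.

Divide all masses by $2JS$. Scale space by $\varrho=cJ^{-1/d}\le1$ and translate it into $[0,1]^d$.

*(a)* By (9), the cost between $\mu^\theta$ and $\mu^{(1/2,\dots,1/2)}$ is $(5L)^{-p}V/2$ for every binary $\theta$. Put
$$\tau=\frac{\varrho^p}{2S}\Big(T_0-GI\,\frac{\kappa_0+\kappa_1}2+\frac{(5L)^{-p}V}2\Big).$$
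Lemma 5 and (6) give both inequalities of (a) with gap
$$\frac{\varrho^pGI}{2S}\Big(\frac{\kappa_1-\kappa_0}2-r\xi\Big)\ge\frac{\varrho^pGI\,10^{-r}}{8S}\ge\exp(-C\Lambda)\Big(\frac\varrho L\Big)^p .$$
The last step uses $I\ge V/L$, $S\le\exp(C\Lambda)V$ and $r\le11\Lambda$. By (P4),
$$(L/\varrho)^d\le C\,C_1^rJV\le\exp(C\Lambda)N .$$
Since $\exp\Lambda=\log\log N$, the gap is at least $N^{-p/d}(\log\log N)^{-C}$.

*(b)* Consider the Poisson process whose intensity is $\beta$ times the unnormalized measure on the tiles. It is the superposition of a process that does not depend on the strings and, for each switch, an independent $\mathrm{Poisson}(\beta)$ number of points at its head.

Each of these numbers is nonzero with probability at most $\beta$. So the process can be simulated from the erased strings. Its laws under the two priors are therefore within $2J\chi_r$ in $L^1$.

The total number of points is independent of the strings and is Poisson with mean $2JS\beta\ge2N$. It is at least $N$ with probability at least $1/2$. On that event, $N$ of the points chosen in random order form an independent sample from $\mu$. Hence the two mixtures in (b) are within $4J\chi_r$ in $L^1$.

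By (P3) and (6), $\chi_r\le N^{-9}$. Also $J\le2N/\beta\le N^2$. So $4J\chi_r\le1/N$.

*(c)* Fix $\mu$ in either support. By (9), $T(\mu,\mu')$ is an affine function of the $2JV$ bits of $\mu'$. Its coefficients have total absolute value $\varrho^p(5L)^{-p}V/S\le1$.

A given bit is revealed to be $1$ with probability $\beta$ times its mean. Its means under the two priors therefore differ by at most $\chi_r/\beta\le1/N$. This proves (c). ∎
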